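# The Local PIR Capacity of Complete, Cyclic and Path Multigraphs, and the Role of Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

In local private information retrieval (PIR), the index of the desired message is hidden only from the servers that store it. Meel, Nomeir and Ulukus studied storage in which every edge of a graph carries $r$ messages. Their main schemes lose a factor $c_r=2-2^{1-r}$ in rate compared with $r=1$. We show that whether this loss is necessary depends on the cliques of the graph. For all $N\ge2$ and $r\ge1$, the capacity of the complete $r$-multigraph on $N$ servers is
$$\Big(\min_{t\in[N-1]}\Big[c_r\frac{N-1}{t}+t-1\Big]\Big)^{-1},$$
so the loss tends to $\sqrt{c_r}$ as $N\to\infty$. No regular graph of the same degree has a larger capacity. We also find the exact capacity of all cyclic and path multigraphs. For cycles of length at least four, the whole loss $c_r$ is necessary. In the limit $r\to\infty$, we find the capacity of every triangle-free graph and every balanced complete multipartite graph, and show that the latter are optimal among regular graphs of the same degree and chromatic number. Finally, we determine the capacity of every $r$-multigraph within an absolute constant factor. All upper bounds hold for arbitrary, possibly non-linear, single-round zero-error schemes.

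## 1 Introduction

A PIR scheme lets a user download a message without revealing its index to any single server [3]. With two servers that both store $r$ messages, the optimal download is $c_r=2-2^{1-r}$ symbols per desired symbol [4]. In graph-based PIR [5], [6], the servers are vertices and each message is stored at the two ends of an edge. The $r$-multigraph $G^{(r)}$ places $r$ messages on every edge of a simple graph $G$ [7], [8].

Meel, Nomeir and Ulukus [1], [2] introduced *local* PIR, where privacy is required only at the two servers holding the desired message. In [9] it is extended to other privacy patterns. For multigraphs, [1] shows that several rates $R(G)$ achievable on $G$ lift to $R(G)/c_r$ on $G^{(r)}$. Its upper bounds for cyclic and path multigraphs exceed these rates by a factor approaching $4/3$ for large $r$ and $N$. For complete multigraphs with $N\ge4$, its upper bound is $1/2$, while its rates are of order $N^{-1/2}$. We are not aware of later improvements on these multigraph bounds.

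In this work, we determine how far the lifted rates can be improved. The download has two parts: the answers of the two servers storing the message, and the side information from the other servers, which we call *helpers*. The lifted schemes pay $c_r$ on both parts. We observe that a helper adjacent to both storing servers can cancel interference at both with a single symbol. If the sums are arranged along cliques, the factor $c_r$ disappears from the second part, and we prove that the resulting scheme is optimal (Theorem 1). On paths and on cycles of length at least four there is no such helper, and we prove a stronger, tight converse (Theorem 2). For large $r$, a Turán-type bound interpolates between the two situations (Theorem 3). For arbitrary graphs and all $r$, we find the order of the capacity (Theorem 4).

Our schemes combine the $t$-sums of [1], which also underlie layered regenerating codes [12], with the random-vector queries of [3], [13]. Cancellation by a third server appears in standard graph-based PIR [5]. When the whole graph is used as one clique, our rate equals the standard PIR rate $1/(N-2^{1-r})$ of [8].

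Our main converse adapts the conditional-copy argument by which Tian [10], building on [11], [14], settled the exact-repair tradeoff for $k=d$. That argument concerns a single code, whereas here two servers with correlated queries share a group of messages and may share helpers. We construct the copies so that they split between these two servers. They then form a virtual two-server PIR system, to which the Sun–Jafar recursion [4] applies.

Section 2 gives the model and an example, and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds, and Section 6 concludes.

**Notations:** We write $[n]=\{1,\dots,n\}$ and $Y_{<m}=(Y_1,\dots,Y_{m-1})$, and similarly $Y_{\le m}$ and $Y_{>m}$. Entropies are measured in field symbols. Note that $c_0=0$ and $c_r=1+c_{r-1}/2$.

## 2 System Model and Preliminaries

### 2.1 Problem Setting

Let $G=(V,E)$ be a simple graph with $N$ vertices, none isolated. Vertex $v$ has neighborhood $\Gamma(v)$ and degree $d_v$. Each edge $e=uv$ carries a *bundle* $X_e=(W_{e,1},\dots,W_{e,r})$, stored at servers $u$ and $v$. The messages are independent, and each is uniform on $\mathbb F^L$ for a finite field $\mathbb F$. If $uv\notin E$, we let $X_{uv}$ be a constant.

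To retrieve $W_\theta$, where $\theta=(e,\tau)\in E\times[r]$, the user draws queries $Q^{[\theta]}=(Q_v^{[\theta]})_{v\in V}$ independently of the messages. Server $v$ returns $A_v^{[\theta]}$, a function of its query and its bundles. There are two requirements.

- *Decodability:* the queries and answers determine $W_\theta$.
- *Local privacy:* $Q_v^{[\theta]}$ has the same law $\mu_v$ for all $\theta$ stored at $v$.

If $D_\theta$ is the download for index $\theta$, the rate is $r|E|L/\sum_\theta D_\theta$. The capacity $C(G^{(r)})$ is the supremum of the rates of all schemes.

In [1], $D_\theta=\sum_vH(A_v^{[\theta]})$. Our converses hold for the smaller quantity $\sum_vH(A_v^{[\theta]}|Q_v^{[\theta]})$. For our schemes we count the expected number of downloaded symbols, as [1] does for its randomized schemes. Reusing one query on many message blocks makes the entropy of the query negligible, so the capacity results hold under each of these conventions.

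### 2.2 Motivating Example

Consider $\mathbf K_4^{(2)}$ with $L=2$. Edge $uv$ lies in two triangles. Assign one symbol position to each, and let $X_{uv}(m)\in\mathbb F^2$ be the symbols assigned to triangle $uvm$.

To retrieve $W_{12,\tau}$, draw $\boldsymbol q$ uniformly from $\{0,1\}^2$ and flip its $\tau$th bit to get $\boldsymbol q'$. Put $x_{uv}^m=\langle\boldsymbol q,X_{uv}(m)\rangle$ and $y_{uv}^m=\langle\boldsymbol q',X_{uv}(m)\rangle$. The answers are as follows.

| server 1 | server 2 | server 3 | server 4 |
|---|---|---|---|
| $x_{12}^3+x_{13}^2$ | $y_{12}^3+y_{23}^1$ | $x_{13}^2-y_{23}^1$ | |
| $x_{12}^4+x_{14}^2$ | $y_{12}^4+y_{24}^1$ | | $x_{14}^2-y_{24}^1$ |
| $x_{13}^4+x_{14}^3$ | $y_{23}^4+y_{24}^3$ | | |

The first two rows give $x_{12}^m-y_{12}^m=\pm W_{12,\tau}(m)$ for $m=3,4$. Servers 1 and 2 each see a uniform vector, and stay silent when it is zero. The expected download is $6\cdot\frac34+2$, so the rate is $4/13$. The schemes of [1] and [8] give $4/15$ and $2/7$. By Theorem 1, $4/13$ is the capacity.

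### 2.3 Definitions

**Definition 1.** A *fractional $\mathbf K_s$-decomposition* of $G$ is a multiset of $s$-vertex cliques that covers every edge the same positive number of times.

**Definition 2.** A graph is *locally $p$-colorable* if the subgraph induced by each neighborhood can be properly colored with $p$ colors.

The case $p=1$ means triangle-free. Every $(p+1)$-colorable graph is locally $p$-colorable.

**Definition 3.** Split $t$ points into $p$ classes as evenly as possible. The number of pairs inside classes is $\nu_p(t)=\sum_{i=0}^{t-1}\lfloor i/p\rfloor$. Set
$$B_p(t)=\binom t2+\nu_p(t),\qquad \psi_p(d)=\min_{t\ge1}\frac{d+B_p(t)}{t},$$
where $t$ ranges over the integers.

In particular, $\psi_p(d)\le\psi_1(d)=\min_t(d/t+t-1)\le2\sqrt d$. Writing $\beta_k=B_p(k+1)-B_p(k)=k+\lfloor k/p\rfloor$, we have
$$k\beta_k-B_p(k)=\sum_{i<k}(\beta_k-\beta_i)=\binom{k+1}2+p\binom{\lfloor k/p\rfloor+1}{2}.\tag{1}$$
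The ratio defining $\psi_p(d)$ does not decrease from $k$ to $k+1$ when (1) is at least $d$. Hence it has a minimizer $t\le d$.

## 3 Main Results

The first result bounds the capacity of every regular multigraph.

**Theorem 1.** *Let $G$ be $d$-regular and $r\ge1$. Let $t^*$ be the least positive integer with $t^*(t^*+1)\ge c_rd$. Then*
$$C(G^{(r)})\le\Big(\frac{c_rd}{t^*}+t^*-1\Big)^{-1}.$$
*Equality holds if $G$ has a fractional $\mathbf K_{t^*+1}$-decomposition.*

The integer $t^*$ minimizes $c_rd/t+t-1$, and $t^*\le d$ because $c_r<2$. Taking all $(t^*+1)$-subsets of the vertices of $\mathbf K_N$ gives the following.

**Corollary 1.** *For all $N\ge2$ and $r\ge1$,*
$$C(\mathbf K_N^{(r)})=\Big(\min_{t\in[N-1]}\Big[c_r\frac{N-1}{t}+t-1\Big]\Big)^{-1}=\frac1{2\sqrt{c_rN}+O(1)}.$$

**Remark 1.** The rate in [1] is asymptotic to $1/(2c_r\sqrt N)$. It can therefore be improved by the asymptotic factor $\sqrt{c_r}$, and by no more. For $N=3$, Corollary 1 also follows from [1, Theorem 10] and [8].

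**Remark 2.** Equality also holds whenever $G$ is an edge-disjoint union of $s$-cliques with each vertex in exactly $m\le s/2$ of them, since then $t^*\le s-1$. Examples are the Hamming graphs of dimension $m$ over an alphabet of size $s\ge2m$, and the line graphs of $s$-regular graphs with $s\ge4$.

The next result closes the remaining gaps in [1, Theorems 10 and 11].

**Theorem 2.** *For every $r\ge1$,*
$$C(\mathbf C_N^{(r)})=\frac1{2c_r}\quad(N\ge4),\qquad C(\mathbf P_N^{(r)})=\frac{N-1}{2c_r(N-1)-2}\quad(N\ge3).$$

| Multigraph | Lower bound in [1] | Upper bound in [1] | Capacity |
|---|---|---|---|
| $\mathbf K_N^{(r)}$, $N\ge4$ | $\frac1{c_r\psi_1(N-1)}$ | $\frac12$ | $\frac{1}{\min_t[c_r(N-1)/t+t-1]}$ |
| $\mathbf C_N^{(r)}$, $N\ge4$ | $\frac1{2c_r}$ | $\frac1{1+c_r}$ | $\frac1{2c_r}$ |
| $\mathbf P_N^{(r)}$, $N\ge3$ | $\frac{N-1}{c_r(2N-3)}$ | $\frac{N-1}{(1+c_r)(N-3)+2}$ | $\frac{N-1}{2c_r(N-1)-2}$ |

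*Table 1: Previous bounds and exact capacities for $r\ge2$.*

For large $r$, the effect of missing cliques can be measured at every degree.

**Theorem 3.** *Let $G$ be locally $p$-colorable, with minimum degree $\delta$ and maximum degree $\Delta$. Put $C^*=|E|/\sum_vd_v\psi_p(d_v)$. For every $r\ge1$,*
$$C(G^{(r)})\le\Big(1+\sqrt{\frac{8\Delta}{r\delta}}\Big)C^*.$$
*Moreover, $C(G^{(r)})\ge C^*$ for every $r$, and hence $\lim_{r\to\infty}C(G^{(r)})=C^*$, in each of two cases:*

1. *$p=1$ and $G$ is any triangle-free graph;*
2. *$G$ is the complete $(p+1)$-partite graph with equal parts.*

**Corollary 2.** *Every $d$-regular $\chi$-colorable graph satisfies*
$$\limsup_{r\to\infty}C(G^{(r)})\le\frac1{2\psi_{\chi-1}(d)}=\Big(\sqrt{\frac{8\chi d}{\chi-1}}+O(1)\Big)^{-1},$$
*with equality for the balanced complete $\chi$-partite graph of degree $d$, which exists when $\chi-1$ divides $d$.*

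The estimate follows from $B_p(t)=\frac{p+1}{2p}t^2+O(t)$.

**Remark 3.** On regular edge-transitive triangle-free graphs, [1] achieves $1/(c_r\psi_1(d))$. By Theorem 3, this is within a factor $1+\sqrt{8/r}$ of capacity, uniformly in $d$. It need not be exactly optimal. Let each endpoint serve half of the symbols and return all $t$-sums separately for each $\tau\in[r]$. This costs $rd/t+t-1$ per desired symbol. On $\mathbf K_{11,11}^{(2)}$ with $t=5$, it gives the rate $5/42$, which exceeds $1/(c_2\psi_1(11))=2/17$.

The last result covers all graphs. For $U\subseteq V$ and $e=uv$, let $\kappa_U(e)$ be the minimum of $\max\{d_u,d_v\}$ and the numbers $rd_w$ with $w\in U\cap\{u,v\}$. Define
$$\Phi=\min_{U\subseteq V}\Big[r\sum_{v\in U}d_v+\sum_{e\in E}\sqrt{\kappa_U(e)}\Big].$$

**Theorem 4.** *For every $G$ and every $r\ge1$,*
$$\frac{|E|}{6\Phi}\le C(G^{(r)})\le\frac{4|E|}{\Phi}.$$

For example, in the star $\mathbf S_N$ an edge contributes at least $r$ if its leaf is in $U$, and $\sqrt{N-1}$ otherwise. Taking $U$ to be empty or the set of all leaves gives $C(\mathbf S_N^{(r)})=\Theta(1/\min\{r,\sqrt N\})$.

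## 4 Proofs of Capacity Lower Bounds

### 4.1 A Layered Scheme

Give each server $v$ a multiset $\mathcal T_v$ of non-empty subsets of $\Gamma(v)$, called *layers*, such that every neighbor lies in exactly $L$ layers. For each edge $uv$, number the layers of $u$ containing $v$ as $T_{u\to v}(1),\dots,T_{u\to v}(L)$, and do the same at $v$. If $T=T_{u\to v}(\ell)$, let $X_{uv}(T)\in\mathbb F^r$ consist of the $\ell$th symbols of the messages in $X_{uv}$.

**Lemma 1.** *There is a local PIR scheme whose expected download for each message on $uv$ is at most*
$$\frac{c_r}2\big(|\mathcal T_u|+|\mathcal T_v|\big)+\sum_{\ell=1}^L\big|(T_{u\to v}(\ell)\cup T_{v\to u}(\ell))\setminus\{u,v\}\big|.$$

**Proof:** Let $\theta=(uv,\tau)$. Send a uniform $\boldsymbol q\in\{0,1\}^r$ to $u$. Send to $v$ the vector $\boldsymbol q'$ obtained by flipping bit $\tau$. Server $u$ returns $\sum_{m\in T}\langle\boldsymbol q,X_{um}(T)\rangle$ for every $T\in\mathcal T_u$, unless $\boldsymbol q=\boldsymbol0$, in which case it returns nothing. Server $v$ does the same with $\boldsymbol q'$. Each answers with probability $1-2^{-r}=c_r/2$.

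For each $\ell$, put $T=T_{u\to v}(\ell)$ and $T'=T_{v\to u}(\ell)$. Every $m\in(T\cup T')\setminus\{u,v\}$ is asked for the single symbol
$$\mathbb 1\{m\in T\}\langle\boldsymbol q,X_{um}(T)\rangle-\mathbb 1\{m\in T'\}\langle\boldsymbol q',X_{vm}(T')\rangle.$$
Subtract these symbols from the difference of the sums for $T$ and $T'$. What remains is the $\ell$th symbol of $W_\theta$, up to a known sign. A server storing $W_\theta$ always sees a uniform vector, so local privacy holds. ∎

### 4.2 Achievability in Theorem 1

Take a multiset of $(t+1)$-cliques covering each edge $L$ times, with $t=t^*$. For each clique $K$ containing $v$, put $K\setminus\{v\}$ into $\mathcal T_v$. Then $|\mathcal T_v|=dL/t$. Number the cliques through an edge in the same way at both ends. Each set in Lemma 1 then has $t-1$ elements, and the download is at most $L(c_rd/t+t-1)$. ∎

### 4.3 Achievability in Theorem 2

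Let $L=1$. On each edge, call one end *odd* and the other *even*, with every leaf odd. A server storing $W_\theta$ receives one vector in $\{0,1\}^r$ for each incident edge. These vectors are independent, and each is uniform among the vectors whose weight has the parity of that end. The server returns the inner product of each non-zero vector with the corresponding bundle. No other server is contacted.

On the desired edge, couple the two vectors so that they differ exactly in bit $\tau$, as in [13]. Flipping a bit is a bijection between odd and even vectors, so privacy holds. The two inner products differ by $\pm W_\theta$.

An odd vector is never zero, and an even one is non-zero with probability $c_r-1$. Server $v$ is contacted for $d_v$ bundles. In $\frac1r\sum_\theta D_\theta$, an edge between two vertices of degree two therefore accounts for $2+2(c_r-1)=2c_r$. An edge at a leaf accounts for $1+2(c_r-1)=2c_r-1$. This gives both rates. ∎

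### 4.4 Achievability in Theorem 3

For $p=1$, let $t_v\le d_v$ attain $\psi_1(d_v)$. Let $\mathcal T_v$ consist of all $t_v$-subsets of $\Gamma(v)$, repeated equally often so that $L$ is the same at all servers. Then $|\mathcal T_v|=d_vL/t_v$. By Lemma 1, the download on $uv$ is at most $L(\psi_1(d_u)+\psi_1(d_v))$, which gives the rate $C^*$.

Now let $G$ be complete $(p+1)$-partite with equal parts and degree $d$. Let $t\le d$ attain $\psi_p(d)$. Let $\mathcal T_v$ consist of all $t$-subsets of $\Gamma(v)$ that meet the other $p$ parts as evenly as possible. By symmetry, every neighbor lies in the same number $L$ of layers, and $|\mathcal T_v|=dL/t$.

For an edge $uv$, take an automorphism $\pi$ that swaps $u$ with $v$, swaps their parts, and fixes all other vertices. Give $T$ and $\pi(T)$ the same number. If $i_T$ members of $T\setminus\{v\}$ lie in the part of $v$, then
$$|(T\cup\pi(T))\setminus\{u,v\}|=t-1+i_T.$$
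Each layer contains $\nu_p(t)$ pairs within a part. By symmetry and double counting, $\sum_{T\ni v}i_T=2\nu_p(t)L/t$. The download is thus at most
$$L\Big(\frac{2d}t+t-1+\frac{2\nu_p(t)}t\Big)=2L\psi_p(d).\qquad∎$$

### 4.5 Achievability in Theorem 4

Let $L=1$ and let $U$ attain $\Phi$. If $\kappa_U(e)=rd_v$ for an endpoint $v\in U$, let one such endpoint *own* $e$. Call all other edges *shared*.

Server $v$ splits its $n_v$ shared edges into as few groups of size at most $\lceil\sqrt{d_v}\rceil$ as possible. It splits its $n_v'$ owned edges likewise, with size at most $\lceil\sqrt{rd_v}\rceil$. The two storing servers receive $\boldsymbol q$ and $\boldsymbol q'$ as in Lemma 1. A server receiving $\boldsymbol q$ returns $\sum_{e\in T}\langle\boldsymbol q,X_e\rangle$ for each shared group $T$, and the whole vector $\sum_{e\in T}X_e$ for each owned group $T$. Privacy holds as before.

The desired edge $e$ lies in two shared groups or in one owned group. Helpers cancel the other terms in the relevant sums, using at most $2\sqrt{\kappa_U(e)}$ symbols. Server $v$ returns at most
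$$n_v/\sqrt{d_v}+1+n_v'\sqrt{r/d_v}+r\,\mathbb 1\{v\in U\}$$
symbols. Multiplying by $d_v$, summing, and adding the helper cost gives
$$\frac1r\sum_\theta D_\theta\le r\sum_{v\in U}d_v+\sum_e\big(4\sqrt{\kappa_U(e)}+2\big)\le6\Phi.\qquad∎$$

## 5 Proofs of Capacity Upper Bounds

Fix any scheme. We drop the superscript $[\theta]$ when it is clear. Let $h_v=H(A_v|Q_v)$ with $Q_v\sim\mu_v$. For a vertex $m$ not on $e$, let
$$s_{e,m}=\frac1r\sum_\tau H(A_m^{[e,\tau]}|Q_m^{[e,\tau]}),\qquad s_e=\sum_{m\notin e}s_{e,m}.$$
By local privacy, the rate is at most $|E|L/\mathsf D$, where
$$\mathsf D=\sum_vd_vh_v+\sum_es_e.$$

The first lemma is the recursion of Sun and Jafar [4], stated for noisy observations that need not decode the message.

**Lemma 2.** *Let $X=(W_1,\dots,W_r)$ have independent components. For each $\tau$, let $\Omega_\tau$ be independent of $X$, and let $F_\tau,F'_\tau$ be conditionally independent given $(X,\Omega_\tau)$. Suppose that for every $K\subseteq[r]$,*
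$$g(K)=I(X;F_\tau|W_K,\Omega_\tau)+I(X;F'_\tau|W_K,\Omega_\tau)$$
*does not depend on $\tau$. Let $g_k$ be the average of $g(K)$ over $|K|=k$, and let $y=\frac1r\sum_\tau I(W_\tau;F_\tau,F'_\tau|\Omega_\tau)$. Then $g_k\ge c_{r-k}\,y$.*

**Proof:** For $\tau\notin K$, conditional independence and the chain rule give
$$\begin{aligned}
g(K)&\ge I(X;F_\tau,F'_\tau|W_K,\Omega_\tau)\\
&=I(W_\tau;F_\tau,F'_\tau|W_K,\Omega_\tau)+I(X;F_\tau,F'_\tau|W_{K\cup\{\tau\}},\Omega_\tau)\\
&\ge I(W_\tau;F_\tau,F'_\tau|\Omega_\tau)+\tfrac12g(K\cup\{\tau\}).
\end{aligned}$$
Averaging gives $g_k\ge y+g_{k+1}/2$, and $g_r=0$. ∎

We next define the auxiliary variables. Let $Y_1,\dots,Y_n$ be independent finite random variables, called *blocks*, and let $A=\varphi(Y_1,\dots,Y_n)$. The *$j$th view* $Z_m^j$ of block $m$ is defined recursively, with $Z_m^0$ constant. For $j\ge1$, draw fresh independent samples $\tilde Y_i$ of $Y_i$ for $i<m$, and $(\tilde Y_i,\tilde Z_i^{j-1})$ of $(Y_i,Z_i^{j-1})$ for $i>m$. Set
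$$Z_m^j=\big(Z_m^{j-1},\ \tilde Z_{>m}^{j-1},\ \tilde Y_{<m},\ \varphi(\tilde Y_{<m},Y_m,\tilde Y_{>m})\big).$$
New samples are used for each $m$ and $j$, so the tuples $(Y_m,Z_m^0,Z_m^1,\dots)$ are independent across $m$.

Write $Z^j=(Z_1^j,\dots,Z_n^j)$. By construction, $(Y_m,Z_m^j)$ has the same law as $(Y_m,(Z_{\ge m}^{j-1},Y_{<m},A))$. Given $Y_{<m}$, the views $Z_{<m}^{j-1}$ are independent of the other blocks and their views. Hence, for every function $S$ of $Y_m$,
$$H(S|Z_m^j)=H(S|A,Y_{<m},Z^{j-1}).\tag{2}$$

Parts (a) and (b) of the next lemma adapt [10, Lemmas 1 and 2]. Part (c) is what allows us to treat two servers at once.

**Lemma 3.** *Fix a block index $b$.*

*(a) For every $j$, $\sum_mI(Y_m;Z_m^j)\le jH(A)$.*

*(b) Let $W$ be a function of $Y_b$, and let $S_m$ be a function of $Y_m$ for $m>b$. Let $O$ be conditionally independent of all blocks and views given $Y_b$. If $H(W|A,O,Y_{<b},S_{>b})\le\epsilon$, then for every $k\ge0$,*
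$$\sum_{m>b}H(S_m)\ge\sum_{j=1}^k\big[H(W|Z_b^j,O)-\epsilon\big].$$

*(c) Suppose that each $Y_i$ with $i\ne b$ is a pair $(Y_i',Y_i'')$ of independent variables. Suppose that $\varphi=(\varphi',\varphi'')$, where $\varphi'$ depends only on $Y_b$ and the $Y_i'$, and $\varphi''$ only on $Y_b$ and the $Y_i''$. Then $Z_b^j$ is equivalent to a pair $(F',F'')$ with the following properties. The laws of $(Y_b,F')$ and $(Y_b,F'')$ are those of $Y_b$ and its $j$th view for $\varphi'$ and $\varphi''$, respectively. Both $F'$ and $F''$ contain a variable $\Omega$, independent of $Y_b$, and they are conditionally independent given $(Y_b,\Omega)$.*

**Proof:** (a) By (2) and the chain rule,
$$\sum_mH(Y_m|Z_m^j)=H(Y_1,\dots,Y_n|A,Z^{j-1})\ge\sum_mH(Y_m|Z_m^{j-1})-H(A).$$
Induction on $j$ gives the claim.

(b) Put $S=S_{>b}$ and $Z=Z^{j-1}$. Then
$$\begin{aligned}
\sum_{m>b}\big[H(S_m|Z_m^{j-1})-H(S_m|Z_m^j)\big]
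&=H(S|Z)-\sum_{m>b}H(S_m|A,Y_{<m},Z)\\
&\ge H(S|Z)-H(S|A,Y_{\le b},Z)\\
&=I(S;A,Y_{\le b},O|Z)\\
&\ge I(S;W|A,Y_{<b},O,Z)\\
&\ge H(W|Z_b^j,O)-\epsilon.
\end{aligned}$$
The first line uses (2) and independence. The second uses the chain rule, since $Y_{<m}$ determines $Y_{\le b}$ and the earlier components of $S$. The third uses the assumption on $O$. The last uses the hypothesis on $W$ and the argument for (2), which remains valid with $O$ adjoined to both conditions. Summing over $j\in[k]$ telescopes the left side.

(c) Unroll the recursion. The view $Z_m^j$ is a list of block samples and of values of $\varphi$, each evaluated at samples and possibly at $Y_m$. All samples are independent, and the pattern of the list depends only on $(n,m,j)$.

Every sample of a block $i\le m$ used in $Z_m^j$ appears in this list. This follows by induction on $j$: such a sample is used in $Z_m^{j-1}$, or belongs to $\tilde Y_{<m}$, or is used inside some $\tilde Z_{i'}^{j-1}$ with $i'>m$.

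Let $\Omega$ consist of all samples of block $b$ used in $Z_b^j$. Form $F'$ from the list by keeping $\Omega$ and the first component of every other entry. Form $F''$ likewise with second components. These are exactly the views built from $\varphi'$ and $\varphi''$. Given $(Y_b,\Omega)$, they depend on disjoint families of independent variables. ∎

The following elementary lemma combines the inequalities obtained for different $k$.

**Lemma 4.** *Let $B(0)=0$, $\beta_k=B(k+1)-B(k)$ and $z>0$. Suppose that $\psi=\min_{t\ge1}(z+B(t))/t$ is attained. If real numbers $\Sigma,\Lambda,h$ satisfy*
$$\Sigma\ge\beta_k\Lambda-(k\beta_k-B(k))h\quad\text{for all }k\ge0,$$
*then $\Sigma+zh\ge\psi\Lambda$.*

**Proof:** Let $t$ attain $\psi$. Then $z+B(t)=t\psi$ and $z+B(t\pm1)\ge(t\pm1)\psi$, so $\beta_{t-1}\le\psi\le\beta_t$. The cases $k=t-1$ and $k=t$ of the hypothesis say that $\Sigma\ge\beta\Lambda-(t\beta-B(t))h$ for $\beta=\beta_{t-1}$ and $\beta=\beta_t$. This inequality is affine in $\beta$, so it holds at $\beta=\psi$. ∎

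Finally, we need a chain-rule estimate of the kind used in [6]. For an edge $uv$ and $\eta\in(0,1]$, let $J\subseteq V\setminus\{u,v\}$ contain each vertex independently with probability $\eta$. With $Q_v\sim\mu_v$, define
$$f_{v\to u}(\eta)=\mathbb E_J\,I\big(X_{uv};A_v\,\big|\,Q_v,(X_{vm})_{m\notin J\cup\{u,v\}}\big),\qquad\bar f_{v\to u}=\int_0^1f_{v\to u}(\eta)\,d\eta.$$

**Lemma 5.** *We have $\sum_{u\in\Gamma(v)}\bar f_{v\to u}=h_v$ and $f_{v\to u}(\eta)\le\min\{h_v,\bar f_{v\to u}/\eta\}$. Moreover,*
$$\frac1r\sum_\tau\mathbb E_J\,I\big(W_{uv,\tau};A_v^{[uv,\tau]}\,\big|\,Q_v^{[uv,\tau]},(X_{vm})_{m\notin J\cup\{u,v\}}\big)\le\frac{f_{v\to u}(\eta)}r.\tag{3}$$

**Proof:** Give the bundles of $v$ independent uniform labels in $[0,1]$, and expand $h_v$ by the chain rule in decreasing order of the labels. Given that $X_{uv}$ has label $\eta$, its term has expectation $f_{v\to u}(\eta)$. This proves the identity.

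Conditioning on further independent bundles cannot decrease the mutual information. So $f_{v\to u}$ is non-increasing, and $\eta f_{v\to u}(\eta)\le\bar f_{v\to u}$. The bound by $h_v$ is immediate.

In (3), every query has law $\mu_v$ by privacy. The messages are independent, so the $r$ terms sum to at most $f_{v\to u}(\eta)$. ∎

### 5.1 Converse in Theorem 1

For a server $u$, draw $Q_u\sim\mu_u$ and a uniformly random order of $V\setminus\{u\}$. Construct views for the blocks $(X_{um})_{m\ne u}$ in this order and the function $A_u$. Let $x_{u\to v}^j$ be the expected mutual information between $X_{uv}$ and its $j$th view. By Lemma 3(a),
$$\sum_{v\in\Gamma(u)}x_{u\to v}^j\le jh_u.\tag{4}$$

Now fix $\theta=(e,\tau)$ with $e=uv$, and fix the queries. Fix also an order $\sigma$ of $(V\setminus\{u,v\})\cup\{*\}$. Construct views for the blocks
$$Y_*=X_e,\qquad Y_m=(X_{um},X_{vm})\quad(m\ne u,v),$$
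and the function $(A_u,A_v)$.

Let $R$ consist of the bundles stored at neither $u$ nor $v$. For each value of $R$, the answer $A_m$ of a helper is a function of $Y_m$. So $W_\theta$ is determined by $(A_u,A_v)$, $Y_{<*}$ and $(A_m)_{m>*}$. The views do not depend on $R$. Lemma 3(b), with $\epsilon=0$ and constant $O$, gives
$$\sum_{m>*}H(A_m)\ge\sum_{m>*}H(A_m|R)\ge\sum_{j=1}^k\big[L-I(W_\theta;Z_*^j)\big].\tag{5}$$

By Lemma 3(c), $Z_*^j$ splits into $(F',F'')$. Here $F'$ is the view of $X_e$ for $A_u$, in the order $\sigma$ with $*$ read as $v$. Likewise, $F''$ is the view for $A_v$, with $*$ read as $u$. For each $K\subseteq[r]$,
$$I(X_e;F'|W_{e,K},\Omega)=I(X_e;F'|W_{e,K}),$$
and this number depends only on $Q_u$ and $\sigma$. The same holds for $F''$ and $Q_v$.

Let the queries now be random, and let $\sigma$ be uniform and independent of them. Both induced orders are uniform. By local privacy, the expectations of the above quantities do not depend on $\tau$. Lemma 2 therefore applies with $\Omega_\tau=(Q^{[e,\tau]},\sigma,\Omega)$, and gives
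$$\frac1r\sum_\tau\mathbb E\,I(W_{e,\tau};Z_*^j)\le\frac{x_{u\to v}^j+x_{v\to u}^j}{c_r}.$$

Each helper follows $*$ with probability $1/2$, so the left side of (5) averages to $s_e/2$. Summing over $e$ and using (4),
$$\sum_es_e\ge2k|E|L-k(k+1)\frac{\sum_vh_v}{c_r}\qquad\text{for all }k\ge0.$$
Apply Lemma 4 with $B(t)=t(t-1)$, $z=c_rd$ and $h=\sum_vh_v/c_r$. We obtain
$$\mathsf D\ge|E|L\min_{t\ge1}\Big(\frac{c_rd}t+t-1\Big).\qquad∎$$

### 5.2 Converse in Theorem 2

Let $G$ be one of the graphs in the theorem. It is triangle-free with maximum degree two. Write $\bar X_e$ for all bundles other than $X_e$. With $Q_v\sim\mu_v$, put
$$\alpha_{v\to u}=H(A_v|\bar X_{uv},Q_v),\qquad\gamma_{v\to u}=\frac1r\sum_\tau I(W_{uv,\tau};A_v|\bar X_{uv},Q_v).$$
Apply Lemma 2 to $A_u$ and $A_v$ with $\Omega_\tau=(Q^{[uv,\tau]},\bar X_{uv})$. Decodability gives $y=L$, and the case $k=1$ reads
$$(\alpha_{u\to v}-\gamma_{u\to v})+(\alpha_{v\to u}-\gamma_{v\to u})\ge c_{r-1}L.\tag{6}$$

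Suppose that $v$ has neighbors $u$ and $w$, and let $\theta=(uv,\tau)$. Let $R$ consist of the queries and all bundles except $X_{uv}$ and $X_{vw}$. Given $R$, only $A_u$, $A_v$ and $A_w$ can be non-constant, and $A_u$ is a function of $X_{uv}$. Hence
$$\begin{aligned}
L&\le I(W_\theta;A_u|R)+I(W_\theta;A_v|A_u,R)+H(A_w|Q_w)\\
&\le I(W_\theta;A_u|R)+I(X_{uv};A_v|R)+H(A_w|Q_w).
\end{aligned}$$
The middle term equals $h_v-\alpha_{v\to w}$. Averaging over $\tau$ gives
$$h_v+s_{uv,w}\ge L+\alpha_{v\to w}-\gamma_{u\to v}.\tag{7}$$
If instead $v$ is a leaf with neighbor $u$, then trivially
$$h_v\ge\alpha_{v\to u}-\gamma_{u\to v}.\tag{8}$$

Sum (7) or (8) over all ordered adjacent pairs $(v,u)$. Each $\alpha$ and each $\gamma$ occurs exactly once. Each $s_{e,m}$ occurs at most once, because no vertex is adjacent to both ends of $e$. If $G$ has $\lambda$ leaves, (6) gives
$$\mathsf D\ge(2|E|-\lambda)L+c_{r-1}|E|L=(2c_r|E|-\lambda)L.$$
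Taking $\lambda=0$ and $\lambda=2$ proves the two bounds. ∎

### 5.3 Converse in Theorem 3

Let $\eta=(2r\delta)^{-1/2}$. Fix a server $u$, and for $v\in\Gamma(u)$ put
$$\ell_v=L-\eta s_{uv}-\frac{\bar f_{v\to u}}{r\eta}.$$
We first show that for every $P\subseteq\Gamma(u)$ and $k\ge0$,
$$\frac12\sum_{v,m\in P,\ v\ne m}s_{uv,m}\ge k\sum_{v\in P}\ell_v-\binom{k+1}2h_u.\tag{9}$$

Order $\Gamma(u)$ with the vertices outside $P$ first, followed by $P$ in uniformly random order. Construct views for the blocks $X_{um}$ and the function $A_u$. Let $z_v^j$ be the expectation of $I(X_{uv};Z_v^j)$ over this order and $Q_u\sim\mu_u$. By Lemma 3(a), $\sum_{v\in P}z_v^j\le jh_u$.

Fix $v\in P$, $\theta=(uv,\tau)$, the queries, the order, and a set $J$ as in Lemma 5. Let $R$ consist of all bundles not stored at $u$, except the $X_{vm}$ with $m\in J$. Condition on a value of $R$. Then:

- for $m\notin J\cup\{u,v\}$, the answer $A_m$ is a function of $X_{um}$;
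- the answer $A_v$ is a function of $X_{uv}$ and of variables independent of all blocks and views.

Apply Lemma 3(b) with $b=v$ and $O=A_v$. Take $S_m=A_m$ for $m\notin J$, and take $S_m$ constant for $m\in J$. By decodability, we may take $\epsilon=\sum_{m\in J}H(A_m)$, computed under this conditioning. Since $A_v$ and $Z_v^j$ are conditionally independent given $X_{uv}$,
$$H(W_\theta|Z_v^j,A_v)\ge L-I(W_\theta;A_v)-I(X_{uv};Z_v^j).$$

Now average over $R$, $J$, the order, the queries and $\tau$. The average of $\epsilon$ is at most $\eta s_{uv}$. By Lemma 5, the average of $I(W_\theta;A_v)$ is at most $\bar f_{v\to u}/(r\eta)$. Thus
$$\frac12\sum_{m\in P\setminus\{v\}}s_{uv,m}\ge k\ell_v-\sum_{j=1}^kz_v^j.$$
Summing over $v\in P$ proves (9).

Color $\Gamma(u)$ properly with $p$ colors. Add (9) for $P=\Gamma(u)$ with parameter $k$ to (9) for each color class with parameter $\lfloor k/p\rfloor$. The left side becomes a sum $\Sigma_u$ in which $s_{uv,m}$ has weight $1$ if $v$ and $m$ have the same color, and weight $1/2$ otherwise. By (1), the resulting inequality is the hypothesis of Lemma 4 for $B=B_p$. Therefore
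$$\Sigma_u+d_uh_u\ge\psi_p(d_u)\sum_{v\in\Gamma(u)}\ell_v.\tag{10}$$

Consider the total weight of $s_{uv,m}$ in $\Sigma_u+\Sigma_v$. If $m$ is adjacent to both $u$ and $v$, its color differs from that of $v$ in $\Gamma(u)$ and from that of $u$ in $\Gamma(v)$. The weight is then $\frac12+\frac12$. Otherwise, the term occurs in at most one of the two sums. Hence $\sum_u\Sigma_u\le\sum_es_e$.

Sum (10) over $u$, and use $\psi_p(d_u)\le2\sqrt\Delta$ and Lemma 5:
$$\begin{aligned}
\mathsf D&\ge L\sum_ud_u\psi_p(d_u)-2\sqrt\Delta\Big(2\eta\sum_es_e+\frac1{r\eta}\sum_vh_v\Big)\\
&\ge L\sum_ud_u\psi_p(d_u)-\sqrt{\frac{8\Delta}{r\delta}}\;\mathsf D.
\end{aligned}$$
The last step uses $h_v\le d_vh_v/\delta$ and the choice of $\eta$. Rearranging gives the bound. ∎

### 5.4 Converse in Theorem 4

Let $U=\{v:h_v>rL/2\}$. Then $rL\sum_{v\in U}d_v\le2\mathsf D$.

Fix $e=uv$ with $d_u\ge d_v$, and put $\kappa=\kappa_U(e)$ and $\eta=\kappa^{-1/2}$. Let $\theta=(e,\tau)$ and draw $J$ as in Lemma 5. Let $R$ consist of the queries and all bundles except $X_e$ and the $X_{um},X_{vm}$ with $m\in J$. Given $R$, the helpers outside $J$ have constant answers. Also, $A_u$ and $A_v$ are conditionally independent given $(X_e,R)$. Decodability therefore gives
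$$L\le I(W_\theta;A_v|R)+I(X_e;A_u|R)+\sum_{m\in J}H(A_m|Q_m).$$
Averaging over $J$ and $\tau$ and using (3),
$$L\le\frac{f_{v\to u}(\eta)}r+f_{u\to v}(\eta)+\eta s_e.\tag{11}$$

Put $\rho_e=d_u\bar f_{u\to v}+d_v\bar f_{v\to u}$. By Lemma 5, $\sum_e(\rho_e+s_e)=\mathsf D$. We bound the first two terms of (11) using the same lemma.

- If $v\notin U$, the first term is at most $L/2$. Since $\kappa\le d_u$, the second is at most $\rho_e/(\kappa\eta)$.
- If $v\in U$, then $\kappa\le\min\{d_u,rd_v\}$, so the two terms sum to at most $\rho_e/(\kappa\eta)$.

In both cases, $L\sqrt\kappa\le2(\rho_e+s_e)$. Summing over $e$ and adding the bound for $U$ gives $L\Phi\le4\mathsf D$. ∎

## 6 Conclusion

We determined the local PIR capacity of complete, cyclic and path multigraphs for every multiplicity. The factor $c_r$ in the lifted schemes of [1] is exactly necessary on cycles of length at least four. On large complete graphs it can be reduced to $\sqrt{c_r}$ and no further, because common neighbors cancel interference at both storing servers. For large $r$, the chromatic number limits this saving, and balanced complete multipartite graphs attain the limit.

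For general graphs and fixed $r$, our bounds agree only up to a constant factor. In particular, we have not determined the exact capacity of regular triangle-free multigraphs with $d\ge3$ and fixed $r\ge2$. Remark 3 shows that the lifted rate is not always the answer there.
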